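# Studentized concentration inequalities for self-adjoint operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Empirical Bernstein inequalities for operators estimate an entire variance operator and then retain only its norm and trace. We ask whether the error can instead be divided by its standard deviation operator, as in Student's statistic. One-sided and sandwich normalizations fail by powers of the dimension. We show that the solution of the Lyapunov equation $V^{1/2}T+TV^{1/2}=2S$ succeeds with no loss in constants. If $S=\sum X_i$ and $V=\sum X_i^2$ for independent, symmetrically distributed self-adjoint $d\times d$ matrices, then $\mathbb P(\|T\|>t)\le 2de^{-t^2/2}$, although the variance of $T$ can be arbitrarily large. The reason is a new trace inequality that allows the Chernoff parameter to be a positive operator. From it we derive a Studentized intrinsic-dimension Bennett inequality and an empirical Bernstein inequality whose radius is an operator. We also construct data-driven confidence sets whose limit is a proper subset of the sharp ball of Martinez-Taboada and Ramdas whenever the variance is not isotropic.

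## 1 Introduction

The sampling error of a covariance operator, a kernel operator or an estimated quantum state is a sum of independent centered self-adjoint operators,
$$S_n:=\sum_{i=1}^nX_i .$$
Its size is governed by the variance $V_n=\sum_i\mathbb EX_i^2$. Martinez-Taboada and Ramdas [10] showed that this variance can be estimated at no first-order cost, even in infinite dimensions. Their confidence set is a ball, with a radius built from estimates of $\|V_n\|$ and $\operatorname{tr}V_n$. Spectral decay therefore enters only through a logarithm, and the rest of the estimated operator is discarded.

A scalar sum is standardized by dividing it by its standard deviation. *Can $S_n$ be divided by the operator $V_n^{1/2}$?*

The obvious attempts fail. Take $X_i=\varepsilon_i(e_0e_i^*+e_ie_0^*)/\sqrt n$ on $\mathbb R^{n+1}$, where the $\varepsilon_i$ are independent random signs. Then $V_n=\operatorname{diag}(1,1/n,\dots,1/n)$, and every outcome satisfies
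$$\|V_n^{-1/2}S_n\|=n^{1/2},\qquad \|V_n^{-1/4}S_nV_n^{-1/4}\|=n^{1/4}.$$

We study a third quotient, the self-adjoint solution $T$ of
$$\tfrac12\big(V_n^{1/2}T+TV_n^{1/2}\big)=S_n. \tag{1}$$
It also appears to fail, because $\|\mathbb ET^2\|$ admits no universal bound. Nevertheless, $T$ obeys exactly the tail bound that it would obey if its variance were the identity. Our contributions are the following.

- We prove a trace inequality (Theorem 4.1) which says that, for the purposes of concentration, dividing a sum by a positive operator $D$ as in (1) divides its variance by $D$ twice. Nothing is required to commute, and the inequality characterizes this way of dividing (Proposition 4.5).
- We deduce that the intrinsic-dimension Rademacher and Bennett inequalities hold for the quotient with unchanged constants (Theorem 4.3). This gives a Student statistic for operators (Corollary 4.4).
- We prove an empirical Bernstein inequality with an operator-valued radius (Theorem 5.3). We also show that, asymptotically, the ball of [10] can be narrowed in every eigendirection of non-maximal variance at the same confidence level (Theorem 5.4).

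## 2 Related work

**Operator-valued concentration inequalities.** The ambient-dimension bounds that we extend are due to Oliveira [15] and Tropp [17]. Intrinsic-dimension versions appear in [7, 14], and with the constants used here in [11]. Howard et al. [6] give matrix supermartingales, including a matrix form of Delyon's inequality [4]. In these works the Chernoff parameter is a scalar. Applied to $T$, they involve $\mathbb ET^2$ and lose an unbounded factor. We borrow the test functions of [11, 14], and Tropp's idea [18] of using Stahl's theorem to handle one summand at a time.

**Factorizations of noncommutative sums.** The closest antecedents of (1) that we know are the decompositions of Cadilhac [1] and Cadilhac and Ricard [2], which contain terms $u_i\alpha+\beta u_i$. There $\alpha$ and $\beta$ come from an optimization problem involving all the summands, and are chosen so that the $u_i$ have bounded variance. We use the explicit factor $V_n^{1/2}$, for which that property is false.

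**Empirical Bernstein inequalities.** Our scalar models are the bound for Student's statistic under symmetry discussed by Efron [5] and the inequality of Maurer and Pontil [13]. Wang and Ramdas [19] obtained asymptotically sharp scalar radii for matrices, and [10] replaced their ambient dimension by the intrinsic one. A union bound over scalar Chernoff parameters can adapt each quadratic form $\langle v,S_nv\rangle$ to $\langle v,V_nv\rangle$. Our conclusions imply bounds of that kind, but the converse loses a factor of order $\log d$ (Proposition 4.5).

## 3 Background

### 3.1 Operator theory

Operators act on a separable Hilbert space of dimension $d\le\infty$, and scalars are identified with multiples of $I$. Random summands are self-adjoint and Hilbert–Schmidt. For a nonzero trace-class $A\succeq0$, write $d_{\rm eff}(A)=\operatorname{tr}A/\|A\|$.

A *scale* is a bounded positive operator $D$ with a bounded inverse and an orthonormal eigenbasis. Put $J_DA=\frac12(DA+AD)$. Its inverse is
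$$J_D^{-1}A=\int_0^\infty e^{-uD/2}Ae^{-uD/2}\,du .$$
In an eigenbasis of $D$, with eigenvalues $x_i$, this map multiplies $A_{ij}$ by $2/(x_i+x_j)$. It preserves the Loewner order, and it equals $AD^{-1}$ when $A$ commutes with $D$. Hence, for self-adjoint $A$,
$$\pm J_D^{-k}A\preceq\|A\|D^{-k},\qquad k=1,2. \tag{2}$$
The *ball with operator radius* $R\succeq0$ is
$$\mathcal K(R)=\{J_RU:\ U=U^*,\ \|U\|\le1\}.$$
It is the usual ball when $R$ is a scalar, and it always lies in the ball of radius $\|R\|$.

Let $\Lambda(p,q)=(p-q)/(\log p-\log q)$ be the logarithmic mean. For a matrix $\rho\succ0$ with eigenvalues $\rho_i$, the Kubo–Mori norm is given in an eigenbasis of $\rho$ by
$$\|Y\|_\rho^2=\sum_{i,j}\Lambda(\rho_i,\rho_j)|Y_{ij}|^2 .$$
For self-adjoint matrices and $\rho=e^H$, the Daleckii–Krein formula gives
$$\frac{d^2}{du^2}\Big|_{0}\operatorname{tr}e^{H+uY}=\|Y\|_\rho^2,\qquad \frac{d}{du}\Big|_{0}\operatorname{tr}\big[\Delta\log(\rho+u\Delta)\big]=\sum_{i,j}\frac{|\Delta_{ij}|^2}{\Lambda(\rho_i,\rho_j)}. \tag{3}$$
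The map $A\mapsto\operatorname{tr}f(A)$ inherits convexity and monotonicity from $f$. In particular,
$$\operatorname{tr}\big[e^H(I+A)\big]\le\operatorname{tr}e^{H+A}. \tag{4}$$

**Theorem 3.1 (Stahl [16]).** *For self-adjoint matrices $H,Y$, there is a positive measure $\omega$ on $[\lambda_{\min}(Y),\lambda_{\max}(Y)]$ such that $\operatorname{tr}e^{H+uY}=\int e^{uy}\,\omega(dy)$ for all real $u$.*

### 3.2 Operator-norm Bennett and Bernstein inequalities

Let $h(u)=(1+u)\log(1+u)-u$. For independent centered summands with $\|X_i\|\le c$, it is proved in [11] that
$$\mathbb P(\|S_n\|>r)\le2d_{\rm eff}(V_n)\exp\Big(-\frac{\|V_n\|}{c^2}\,h\Big(\frac{cr}{\|V_n\|}\Big)\Big). \tag{5}$$
For observations with common variance $\Sigma$, the empirical radius of [10], multiplied by $\sqrt n$, converges to the corresponding oracle value
$$r_\infty=\sqrt{2\|\Sigma\|\log(2d_{\rm eff}(\Sigma)/\delta)}. \tag{6}$$

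## 4 Oracle concentration inequalities

For scalars, $(A/D)^2=A^2/D^2$. The matrix inequality $(J_D^{-1}A)^2\preceq J_D^{-2}(A^2)$ is false. By (3), however, the trace exponential measures a perturbation in the Kubo–Mori norm, and in that norm the scalar rule survives. All proofs are deferred to Appendix B.

**Theorem 4.1 (Trace inequality).** *For all positive definite matrices $D,\rho$ and every self-adjoint matrix $A$,*
$$\|J_D^{-1}A\|_\rho^2\le\operatorname{tr}\big[\rho\,J_D^{-2}(A^2)\big].$$

When $\rho$ and $D$ commute, optimizing over $D$ reduces this to Lin's inequality [9], $\Lambda(p,q)\le\big((p^{1/3}+q^{1/3})/2\big)^3$. The general case yields a master theorem in which $J_D^{-1}$ plays the role of the Chernoff parameter.

**Theorem 4.2 (Master theorem).** *Let $(X_i)$ be adapted, square-integrable self-adjoint matrices, and let $(D_i)$ be predictable positive definite matrices. Write $\mathbb E_{i-1}$ for expectation given the past. Then*
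$$\operatorname{tr}\exp\sum_{i\le k}\Big[J_{D_i}^{-1}(X_i-\mathbb E_{i-1}X_i)-\tfrac16J_{D_i}^{-2}\big(X_i^2+2\mathbb E_{i-1}X_i^2\big)\Big],\qquad k\ge0,$$
*is a supermartingale.*

For scalar $D_i$ this is the matrix Delyon supermartingale of [6], with the same constants. The intrinsic-dimension bounds extend in the same way.

**Theorem 4.3 (Studentized Rademacher and Bennett inequalities).** *Let $X_1,\dots,X_n$ be independent and centered, with $V_n\neq0$ trace-class. Let $D$ be any scale, and put $T=J_D^{-1}S_n$ and $W=J_D^{-2}V_n$. Assume one of the following:*

*(a) $X_i=\varepsilon_iA_i$ with deterministic $A_i$, and $\psi(\theta)=\theta^2/2$;*

*(b) $\|X_i\|\,\|D^{-1}\|\le a$ almost surely, and $\psi(\theta)=(e^{a\theta}-a\theta-1)/a^2$.*

*Then, for all $\theta,r>0$,*
$$\mathbb P(\|T\|>r)\le2e^{-\theta r}\big[1+\operatorname{tr}(e^{\psi(\theta)W}-I)\big]. \tag{7}$$
*In particular, this probability is at most*
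$$2d_{\rm eff}(W)\exp\Big(-\frac{r^2}{2\|W\|}\Big)\ \text{ in case (a)},\qquad 2d_{\rm eff}(W)\exp\Big(-\frac{\|W\|}{a^2}h\Big(\frac{ar}{\|W\|}\Big)\Big)\ \text{ in case (b)}.$$

The choice $D=I$ returns (5). Under symmetry, the scale may depend on the data, and no moment or boundedness assumption is needed.

**Corollary 4.4 (Student's statistic).** *Let the $X_i$ be independent, each distributed as its negative, and put $\widehat V=\sum_iX_i^2$. If $d<\infty$ and $T$ solves $\widehat V^{1/2}T+T\widehat V^{1/2}=2S_n$ on the range of $\widehat V$, then*
$$\mathbb P(\|T\|>t)\le2de^{-t^2/2}.$$
*In any dimension, let the scale $D$ be a measurable function of $\widehat V$, and put $\widehat W=J_D^{-2}\widehat V$. With probability at least $1-\delta$,*
$$\|J_D^{-1}S_n\|\le\sqrt{2\|\widehat W\|\log(2d_{\rm eff}(\widehat W)/\delta)},$$
*where the right side is read as zero if $\widehat V=0$.*

The next result shows that the Lyapunov quotient is forced, and that our bounds follow neither from the variance of $T$ nor from bounds on quadratic forms.

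**Proposition 4.5.**

*(i) Let $\mathcal L$ be an invertible linear map on self-adjoint matrices with $\mathcal L(D^2)=D$ and $\mathcal L(D)=I$. If $\|\mathcal LA\|_\rho^2\le\operatorname{tr}[\rho\,\mathcal L^2(A^2)]$ for all $A$ and $\rho$, then $\mathcal L=J_D^{-1}$.*

*(ii) Over matrix Rademacher series with $V_n\succ0$, the solution of (1) satisfies $\sup\|\mathbb ET^2\|=\infty$.*

*(iii) In every finite dimension $d$ there are $D\succ0$ and a self-adjoint $S$ such that $|\langle v,Sv\rangle|\le\|Dv\|$ for all unit vectors $v$, but $\|J_D^{-1}S\|\ge\frac2\pi(\log d-1)$.*

## 5 Empirical concentration inequalities

We now drop symmetry and construct confidence sets for an unknown mean.

**Assumption 5.1.** The sample size $n$ is even. The $X_i$ are independent, with common mean $\mu$ and common variance $\Sigma=\mathbb E(X_i-\mu)^2\ne0$. For known constants $b,B$, almost surely
$$\|X_i-\mu\|\le b,\qquad\operatorname{tr}\big[(X_i-\mu)^2\big]\le B.$$

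The assumption of [10] supplies such constants, on doubling its norm envelope and quadrupling its trace envelope. We use the sample mean $\bar X$, the sample variance, and the paired variance estimator of [10, 19]:
$$\widehat\Sigma=\frac1n\sum_{i\le n}(X_i-\bar X)^2,\qquad\Sigma_n=\frac1n\sum_{i\le n/2}(X_{2i-1}-X_{2i})^2 .$$

### 5.1 The standard deviation operator

Maurer and Pontil [13, Theorem 10] control a standard deviation without estimating fourth moments. We need the same for the whole operator. For trace-class $M\succeq0$, define
$$\nu(M)=\min\{d,\ 2\operatorname{tr}\min(M,I)\},$$
which is nondecreasing in the Loewner order.

**Theorem 5.2.** *Let $0\preceq Y_i\preceq I$ be independent, let $\widehat M=\sum_iY_i$, and suppose that $M=\mathbb E\widehat M$ is trace-class. Let $L\ge2$, $s=\sqrt{2L}$ and $D_0=M^{1/2}+s/3$. With probability at least $1-2\nu(\frac92M)e^{-L}$,*
$$\|J_{D_0}^{-1}(\widehat M-M)\|\le s\qquad\text{and}\qquad\|\widehat M^{1/2}-M^{1/2}\|\le1.27\,s.$$

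### 5.2 The empirical Bernstein inequality

After Studentization, all directions with appreciable variance count equally. The relevant dimension is therefore the effective dimension of ridge regression [3],
$$\mathcal N_n=\operatorname{tr}\big[\Sigma(\Sigma+8b^2/n)^{-1}\big].$$
Put $\nu_1=\min\{d,3\mathcal N_n\}$ and $\nu_2=\min\{d,9nB/b^2\}$, so that $\nu_1\le\nu_2$.

**Theorem 5.3 (Studentized empirical Bernstein inequality).** *Let Assumption 5.1 hold and let $2\le L\le L'$. With probability at least $1-2\nu_1e^{-L}-4\nu_2e^{-L'}$,*
$$\bar X-\mu\in\mathcal K(\widehat R),\qquad\widehat R=\sqrt{\frac{2L}n}\;\widehat\Sigma^{1/2}+\frac{11\,b\sqrt{LL'}}n\,I .$$

For matrices and $\delta\le1/4$, the choice $L=L'=\log(6d/\delta)$ gives level $1-\delta$. So does the unbalanced split used in [19], with $L=\log\frac{2dn}{(n-1)\delta}$ and $L'=\log\frac{4dn}\delta$. For the latter,
$$\sqrt n\,\widehat R\to\sqrt{2\log(2d/\delta)}\;\Sigma^{1/2}\quad\text{almost surely}.$$
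This is the two-sided limit of [19], with the operator $\Sigma^{1/2}$ in place of its norm.

In infinite dimensions, take $L=2\vee\log(6\nu_1/\delta)$ and $L'=2\vee\log(12\nu_2/\delta)$. Since $\widehat R$ is proportional to $\sqrt L$, any larger random value of $L$ only enlarges the set. Replacing $\mathcal N_n$ by the bound of Theorem A.1 at level $\delta/3$ thus gives a fully observable $(1-\delta)$-confidence set.

### 5.3 Shrinking the sharp ball

Because $\mathcal N_n$ can exceed $d_{\rm eff}(\Sigma)$, the preceding set need not lie in the ball of [10]. A partial Studentization achieves this in the limit. The proof of (5) bounds an exponential by its chord, which is wasteful at every eigenvalue strictly between $0$ and the largest. We choose the scale that turns this step into an equality. For $x\in[0,1]$, let
$$g_L(x)=\sqrt{\frac{Lx}{\log(1+(e^L-1)x)}} .$$
This function increases strictly from $g_L(0)=\sqrt{L/(e^L-1)}$ to $g_L(1)=1$. For a nonzero trace-class $A\succeq0$, define
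$$R_{n,\delta}(A)=\Big(\sqrt{\frac{2\|A\|L}n}+\frac{2bL}{3n\,g_L(0)}\Big)\,g_L\Big(\frac A{\|A\|}\Big),\qquad L=\log\frac{2d_{\rm eff}(A)}\delta .$$
Let $\mathcal S_n$ be the set of such $A$ that satisfy
$$\|A-\Sigma_n\|+|\operatorname{tr}(A-\Sigma_n)|\le6B\big(1+\sqrt{\log(n/\delta)}\big)/\sqrt n .$$

**Theorem 5.4 (Improving on the sharp ball).** *Under Assumption 5.1, the observable set*
$$\mathcal C_n=\bar X+\bigcup_{A\in\mathcal S_n}\mathcal K\big(R_{n,\delta(1-1/n)}(A)\big)$$
*contains $\mu$ with probability at least $1-\delta$. Almost surely, in the Hausdorff distance for the operator norm,*
$$\sqrt n\,(\mathcal C_n-\bar X)\to\mathcal K\big(r_\infty\,g_L(\Sigma/\|\Sigma\|)\big),\qquad L=\log(2d_{\rm eff}(\Sigma)/\delta).$$
*The limit lies in the ball of radius $r_\infty$ from (6). The inclusion is proper unless $\Sigma$ is a multiple of $I$.*

For example, let $d_{\rm eff}(\Sigma)=10$ and $\delta=0.05$. Along eigenvectors with relative variance $1$, $0.1$ and $0.01$, the limiting half-widths are $r_\infty$, about $0.40\,r_\infty$ and about $0.19\,r_\infty$.

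## 6 Applications

**Simultaneous error bars.** On the single event $\bar X-\mu\in\mathcal K(\widehat R)$, all unit vectors $u,v$ satisfy
$$|\langle u,(\bar X-\mu)v\rangle|\le\tfrac12\big(\|\widehat Ru\|+\|\widehat Rv\|\big).$$
The vectors may be chosen after seeing the data. For matrices, every unitarily invariant norm of $\bar X-\mu$ is also at most the same norm of $\widehat R$.

**Rectangular matrices.** Let $Z=\sum_i\varepsilon_iC_i$, with fixed $C_i$ of size $d_1\times d_2$. Put $V_r=\sum_iC_iC_i^*$ and $V_c=\sum_iC_i^*C_i$. Apply Corollary 4.4 to the self-adjoint dilation. With probability at least $1-\delta$,
$$Z=\tfrac12\big(V_r^{1/2}U+UV_c^{1/2}\big)\quad\text{for some }U\text{ with }\|U\|\le\sqrt{2\log(2(d_1+d_2)/\delta)} .$$
The resulting bound on $\|Z\|$ involves the average of $\|V_r\|^{1/2}$ and $\|V_c\|^{1/2}$, where [17] has their maximum.

**Kernel principal component analysis.** Let $\widehat C$ be the uncentered empirical covariance of $n$ i.i.d. unit feature vectors, and let $C=\mathbb E\widehat C$. Theorem 5.2 gives, with probability at least $1-\delta$,
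$$\|\widehat C^{1/2}-C^{1/2}\|\le\epsilon_n:=1.8\sqrt{\log(18n/\delta)/n}.$$
Suppose the observed gap $\gamma=\lambda_k(\widehat C)^{1/2}-\lambda_{k+1}(\widehat C)^{1/2}$ exceeds $2\epsilon_n$. By the inequalities of Weyl and Davis–Kahan, the two leading rank-$k$ projectors then differ in norm by at most $\epsilon_n/(\gamma-\epsilon_n)$. Relative to the ordinary eigengap, this certificate scales with $\lambda_k(\widehat C)^{1/2}$, where that of [10] scales with $\|\Sigma\|^{1/2}$. See [8] for relative perturbation bounds under conditions on the population spectrum.

## 7 Conclusion

A sum of random operators can be divided by its standard deviation, provided that division means solving a Lyapunov equation. The quotient need not have bounded variance, but it satisfies the isotropic tail bound with the same constants. The estimated variance operator can therefore determine the shape of a confidence set as well as its size.

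The constant $11$ is not optimized, and we do not claim that our sets lie in the ball of [10] at every finite $n$. We leave open whether the positive floor $g_L(0)$ in Theorem 5.4 can be removed without enlarging $r_\infty$.

## References

1. L. Cadilhac. Noncommutative Khintchine inequalities in interpolation spaces of $L_p$-spaces. *Adv. Math.*, 2019.
2. L. Cadilhac and É. Ricard. Sums of free variables in fully symmetric spaces. arXiv:1911.06180.
3. A. Caponnetto and E. De Vito. Optimal rates for the regularized least-squares algorithm. *Found. Comput. Math.*, 2007.
4. B. Delyon. Exponential inequalities for sums of weakly dependent variables. *Electron. J. Probab.*, 2009.
5. B. Efron. Student's $t$-test under symmetry conditions. *J. Amer. Statist. Assoc.*, 1969.
6. S. Howard, A. Ramdas, J. McAuliffe and J. Sekhon. Time-uniform Chernoff bounds via nonnegative supermartingales. *Probab. Surv.*, 2020.
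7. D. Hsu, S. Kakade and T. Zhang. Dimension-free tail inequalities for sums of random matrices. arXiv:1104.1672.
8. M. Jirak and M. Wahl. Relative perturbation bounds with applications to empirical covariance operators. arXiv:1802.02869.
9. T.-P. Lin. The power mean and the logarithmic mean. *Amer. Math. Monthly*, 1974.
10. D. Martinez-Taboada and A. Ramdas. Intrinsic-dimension empirical Bernstein inequalities for bounded self-adjoint operators. arXiv:2605.15278.
11. D. Martinez-Taboada and A. Ramdas. Intrinsic dimension concentration inequalities for self-adjoint operators. arXiv:2602.13465.
12. A. Maurer. Concentration inequalities for functions of independent variables. *Random Structures Algorithms*, 2006.
13. A. Maurer and M. Pontil. Empirical Bernstein bounds and sample variance penalization. *COLT*, 2009.
14. S. Minsker. On some extensions of Bernstein's inequality for self-adjoint operators. *Statist. Probab. Lett.*, 2017.
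15. R. I. Oliveira. Sums of random Hermitian matrices and an inequality by Rudelson. *Electron. Commun. Probab.*, 2010.
16. H. Stahl. Proof of the BMV conjecture. *Acta Math.*, 2013.
17. J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
18. J. Tropp. Comparison theorems for the extreme eigenvalues of a random symmetric matrix. arXiv:2603.04365.
19. H. Wang and A. Ramdas. Sharp matrix empirical Bernstein inequalities. *NeurIPS*, 2025.

## A Concentration for the effective dimension

**Theorem A.1.** *Let Assumption 5.1 hold, and put $\widehat{\mathcal N}=\operatorname{tr}[\Sigma_n(\Sigma_n+4b^2/n)^{-1}]$. With probability at least $1-\delta$,*
$$\sqrt{\mathcal N_n}\le\sqrt{\widehat{\mathcal N}}+\frac2b\sqrt{B\log(1/\delta)} .$$

The proof, in Appendix B.9, uses Maurer's inequality ([12]; see [13, Theorem 7]). Let $Z$ be a function of independent variables, and let $Z_i$ be its infimum over the $i$th variable. If $Z-Z_i\le1$ and $\sum_i(Z-Z_i)^2\le\kappa Z$ for some $\kappa\ge1$, then $\mathbb P(\mathbb EZ-Z>u)\le\exp(-u^2/(2\kappa\,\mathbb EZ))$ for $u>0$.

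## B Proofs

### B.1 Proof of Theorem 4.1

For $\alpha\in[0,1]$ and $x,y>0$, set
$$k_\alpha(x,y)=\frac{xy}{(\alpha x^2+(1-\alpha)y^2)^{3/2}} .$$
We claim that, for every $z>0$,
$$\int_0^1k_\alpha(x,y)\,d\alpha=\frac2{x+y},\qquad\int_0^12\alpha\,k_\alpha(x,z)k_\alpha(y,z)\,d\alpha=\frac4{(x+y)^2}. \tag{8}$$
The first identity is a direct integration. In the second, substitute $r=z^2(1-\alpha)/\alpha$, and write $p=\sqrt{x^2+r}$ and $q=\sqrt{y^2+r}$. The integral becomes $\int_0^\infty2xy\,(pq)^{-3}dr$, which no longer involves $z$. Its value follows from
$$\frac d{dr}\,\frac1{pq(p+q)^2}=-\frac1{2p^3q^3}.$$

Work in an eigenbasis of $D$, with eigenvalues $x_i$, and define $(Y_\alpha)_{ij}=k_\alpha(x_i,x_j)A_{ij}$. Then $Y_\alpha^*=Y_{1-\alpha}$, and
$$(Y_\alpha Y_\alpha^*)_{ij}=\sum_lk_\alpha(x_i,x_l)k_\alpha(x_j,x_l)A_{il}A_{lj}.$$
So (8) gives two identities that do not depend on the basis:
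$$\int_0^1Y_\alpha\,d\alpha=J_D^{-1}A=:Y,\qquad\int_0^12\alpha\,Y_\alpha Y_\alpha^*\,d\alpha=J_D^{-2}(A^2). \tag{9}$$

Now pass to an eigenbasis of $\rho$. Since $\int_0^1(\alpha\rho_i+(1-\alpha)\rho_j)^{-1}d\alpha=1/\Lambda(\rho_i,\rho_j)$, the Cauchy–Schwarz inequality gives
$$\Lambda(\rho_i,\rho_j)|Y_{ij}|^2\le\int_0^1\big(\alpha\rho_i+(1-\alpha)\rho_j\big)|(Y_\alpha)_{ij}|^2\,d\alpha .$$
Summing over $i,j$,
$$\|Y\|_\rho^2\le\int_0^1\Big(\alpha\operatorname{tr}[\rho Y_\alpha Y_\alpha^*]+(1-\alpha)\operatorname{tr}[\rho Y_\alpha^*Y_\alpha]\Big)d\alpha .$$
The two terms have equal integrals, by the substitution $\alpha\mapsto1-\alpha$. The second identity in (9) finishes the proof. ∎

### B.2 Proof of Theorem 4.2

Let $G_k$ denote the exponent at time $k$. Put $Y=J_{D_k}^{-1}X_k$ and $Q=J_{D_k}^{-2}(X_k^2)$, and define the predictable matrix
$$H=G_{k-1}-\mathbb E_{k-1}(Y+Q/3).$$
Then $G_k=H+Y-Q/6$. By Lemma C.1 and (4),
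$$\mathbb E_{k-1}\operatorname{tr}e^{G_k}\le\operatorname{tr}\big[e^H\big(I+\mathbb E_{k-1}(Y+Q/3)\big)\big]\le\operatorname{tr}e^{G_{k-1}}.\qquad∎$$

### B.3 Proof of Theorem 4.3

By Appendix D it suffices to prove (7) for $d<\infty$. Put $Y_i=J_D^{-1}X_i$, $Q_i=J_D^{-2}(X_i^2)$ and $\psi=\psi(\theta)$. We first show that every fixed self-adjoint $H$ satisfies
$$\mathbb E\operatorname{tr}e^{H\pm\theta Y_i}\le\operatorname{tr}e^{H+\psi\,\mathbb EQ_i}. \tag{10}$$

In case (a), $Q_i$ is deterministic. Apply Lemma C.1 to $A=\pm\theta X_i$, with $H+\theta^2Q_i/6$ in place of $H$. Taking expectations and using (4) gives (10).

In case (b), $\|Y_i\|\le a$ by (2). On $[-a,a]$ we have $e^{\pm\theta y}\le1\pm\theta y+\psi y^2$. Integrate this against the measure of Theorem 3.1. By (3) and Theorem 4.1,
$$\operatorname{tr}e^{H\pm\theta Y_i}\le\operatorname{tr}[e^H(I\pm\theta Y_i)]+\psi\|Y_i\|_{e^H}^2\le\operatorname{tr}[e^H(I\pm\theta Y_i+\psi Q_i)].$$
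Taking expectations and using (4) again gives (10).

Applying (10) to one summand at a time yields $\mathbb E\operatorname{tr}e^{\pm\theta T}\le\operatorname{tr}e^{\psi W}$. As in [11], it follows that
$$\mathbb E\cosh(\theta\|T\|)\le1+\mathbb E\operatorname{tr}(\cosh(\theta T)-I)\le1+\operatorname{tr}(e^{\psi W}-I).$$
Markov's inequality proves (7). Finally, convexity gives $\operatorname{tr}(e^{\psi W}-I)\le d_{\rm eff}(W)(e^{\psi\|W\|}-1)$. The right side of (7) is thus at most $2d_{\rm eff}(W)e^{\psi\|W\|-\theta r}$, and we optimize over $\theta$. ∎

### B.4 Proof of Corollary 4.4

Multiplying the $X_i$ by independent signs preserves their joint law and leaves $\widehat V$ unchanged. Condition on the $X_i$ and apply Theorem 4.3(a). For the first claim, every $X_i$ vanishes on $\ker\widehat V$. We may therefore work on the range of $\widehat V$, where $D=\widehat V^{1/2}$ gives $W=I$. ∎

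### B.5 Proof of Proposition 4.5

(i) Take $A=D+\epsilon F$, with $F$ self-adjoint. The two sides of the assumed inequality are
$$\operatorname{tr}\rho+2\epsilon\operatorname{tr}[\rho\,\mathcal LF]+O(\epsilon^2)\qquad\text{and}\qquad\operatorname{tr}\rho+2\epsilon\operatorname{tr}[\rho\,\mathcal L^2J_DF]+O(\epsilon^2).$$
Since $\epsilon$ can have either sign, the linear terms agree for all $\rho$ and $F$. Hence $\mathcal L=\mathcal L^2J_D$, and invertibility gives the claim.

For the other two parts, let $\Gamma$ be the $k\times k$ matrix with zero diagonal and $\Gamma_{ij}=1/(\pi(j-i))$ otherwise. Hilbert's inequality states that $\|\Gamma\|\le1$. Let $\Delta=\operatorname{diag}(q,q^2,\dots,q^k)$ with $0<q<1$. We will use
$$\frac1k\sum_{i<j}2\Gamma_{ij}=\frac2\pi\sum_{l=2}^k\frac1l>\frac2\pi(\log k-1). \tag{11}$$

(ii) Enlarge $\mathbb R^k$ by orthonormal vectors $f_{jl}$, for $j\le k$ and $l\le N$. Let $D$ equal $\Delta$ on $\mathbb R^k$, and let $Df_{jl}=q^jf_{jl}$. Let $w_j$ be the $j$th column of $\Delta\Gamma$, and set $A_{jl}=N^{-1/2}(w_jf_{jl}^*+f_{jl}w_j^*)$. For large $N$,
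$$\sum_{j,l}A_{jl}^2=\Delta\Gamma\Gamma^*\Delta\oplus\bigoplus_j\frac{\|w_j\|^2}NI_N\preceq D^2 .$$
Add the coefficient $(D^2-\sum A_{jl}^2)^{1/2}$, so that the Rademacher series has variance exactly $D^2$.

The matrix $J_D^{-1}A_{jl}$ has the same form as $A_{jl}$, with $w_j$ replaced by the $j$th column of
$$\widetilde\Gamma_{ij}=\frac{2q^i}{q^i+q^j}\Gamma_{ij}.$$
Hence $\|\mathbb ET^2\|\ge\|\widetilde\Gamma\|^2$. As $q\to0$, we have $\widetilde\Gamma_{ij}\to2\Gamma_{ij}\mathbf 1_{i<j}$. Testing on the constant unit vector and using (11) shows that $\|\widetilde\Gamma\|>\frac2\pi(\log k-1)$ for small $q$. Now let $k\to\infty$.

(iii) Take $k=d$, $D=\Delta$ and $S=\frac12(\Delta\Gamma+\Gamma^*\Delta)$. For unit $v$, we have $|\langle v,Sv\rangle|\le\|\Delta v\|\|\Gamma v\|\le\|Dv\|$. As $q\to0$,
$$(J_D^{-1}S)_{ij}=\frac{q^i-q^j}{q^i+q^j}\Gamma_{ij}\to|\Gamma_{ij}| .$$
Test on the constant unit vector and use (11). ∎

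### B.6 Proof of Theorem 5.2

Put $T=J_{D_0}^{-1}(\widehat M-M)$ and $F=\frac s3D_0^{-1}$. Then $0\preceq F\preceq I$ and $MD_0^{-2}=(I-F)^2\preceq I-F$.

Apply Lemma C.2 to the $Y_i$, with scale $D_0$. Since $Y_i^2\preceq Y_i$ and $LMD_0^{-2}\preceq\frac92M$, the following holds with the stated probability:
$$\pm T\preceq\frac s2\Big[I+J_{D_0}^{-2}\big(\tfrac13\widehat M+\tfrac23M\big)\Big]=\frac s2\Big[I+MD_0^{-2}+\tfrac13J_{D_0}^{-1}T\Big].$$
By (2), the right side is at most $sI+\frac12(\|T\|-s)F$. If $\|T\|>s$, this would give $\|T\|-s\le\frac12(\|T\|-s)$. Therefore $\|T\|\le s$.

For the upper bound on the square root, $(\widehat M^{1/2}-D_0)^2\succeq0$ means that $2J_{D_0}\widehat M^{1/2}\preceq\widehat M+D_0^2$. Applying $J_{D_0}^{-1}$,
$$2\widehat M^{1/2}\preceq T+MD_0^{-1}+D_0\preceq2M^{1/2}+\tfrac43s .$$

For the lower bound, let $A=M^{1/2}+T/2$. Then
$$A^2=\widehat M-\tfrac s3T+\tfrac14T^2\preceq\widehat M+\tfrac7{12}s^2.$$
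The square root is operator monotone, so $A\preceq|A|\preceq\widehat M^{1/2}+\sqrt{7/12}\,s$. Thus $M^{1/2}-\widehat M^{1/2}\preceq(\frac12+\sqrt{7/12})s\preceq1.27s$. ∎

### B.7 Proof of Theorem 5.3

Rescale so that $b=1$. Put $S=n(\bar X-\mu)$, $V=n\Sigma$ and $\widehat V=\sum_i(X_i-\mu)^2$, so that $\widehat V=n\widehat\Sigma+S^2/n$. Define
$$t=\sqrt{2L},\quad s=\sqrt{2L'},\quad\eta=5.5s,\qquad D=V^{1/2}+\eta,\quad\widehat D=(n\widehat\Sigma)^{1/2}+\eta .$$
Since $\widehat R=t\widehat D/n$, we must show that $\widehat T=J_{\widehat D}^{-1}S$ has norm at most $t$. We intersect three events.

*First event.* Lemma C.2, applied to $X_i-\mu$, shows that $T=J_D^{-1}S$ satisfies
$$\pm T\preceq\frac t2\Big[I+VD^{-2}+\tfrac13J_D^{-2}(\widehat V-V)\Big]. \tag{12}$$
Here $LVD^{-2}\preceq LV/\eta^2\preceq V/60$. Also, $2\min(x/60,1)\le3x/(x+8)$ for $x\ge0$. The failure probability is therefore at most $2\nu_1e^{-L}$.

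*Second event.* Apply Theorem 5.2 to $(X_i-\mu)^2$, with parameter $L'$ and $D_0=V^{1/2}+s/3$. Except with probability $2\nu_2e^{-L'}$,
$$\widehat V-V=J_{D_0}T_0,\qquad\|T_0\|\le s,\qquad\|\widehat V^{1/2}-V^{1/2}\|\le1.27s .$$

*Third event.* We have $\|S\|\le s\sqrt n$, except with probability $2\nu_2e^{-L'}$. If $L'\ge n/2$, this follows from $\|S\|\le n$. Otherwise apply Lemma C.2 with scale $\sqrt n\,I$, using $\widehat V,V\preceq nI$ and $L'V/n\preceq\frac92V$.

Assume that all three events occur. Then $n\widehat\Sigma\preceq\widehat V\preceq n\widehat\Sigma+s^2$, so $\|\widehat V^{1/2}-(n\widehat\Sigma)^{1/2}\|\le s$. Consequently,
$$\|\widehat D-D\|\le2.27s\le\kappa:=\eta/2-s/3. \tag{13}$$
Next, $\widehat V-V=J_DT_0-(\eta-s/3)T_0$. By (2),
$$J_D^{-2}(\widehat V-V)\preceq sD^{-1}+\eta sD^{-2}\preceq2sD^{-1}.$$
Moreover, $VD^{-2}=(I-\eta D^{-1})^2\preceq I-\eta D^{-1}$. Substituting both bounds in (12) gives
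$$\pm T\preceq t(I-\kappa D^{-1}).$$

The term $\kappa D^{-1}$ pays for the change of scale. From $J_{\widehat D}\widehat T=J_DT$ we get $\widehat T=T-J_D^{-1}J_{\widehat D-D}\widehat T$. By (2) and (13),
$$\pm\widehat T\preceq tI+\kappa\big(\|\widehat T\|-t\big)D^{-1}.$$
Since $\kappa\|D^{-1}\|\le\frac12$, this forces $\|\widehat T\|\le t$. ∎

### B.8 Proof of Theorem 5.4

*The oracle set.* Let $\sigma^2=\|\Sigma\|$, $L=\log(2d_{\rm eff}(\Sigma)/\delta)$ and $D=g_L(\Sigma/\sigma^2)$. Apply Theorem 4.3(b) to $X_i-\mu$, with $a=b/g_L(0)$. By the definition of $g_L$,
$$W=n\Sigma D^{-2}=\frac{n\sigma^2}L\log\big(I+(e^L-1)\Sigma/\sigma^2\big).$$
Choose $\theta$ with $\psi(\theta)=L/(n\sigma^2)$. Then $\operatorname{tr}(e^{\psi(\theta)W}-I)=(e^L-1)d_{\rm eff}(\Sigma)$, and (7) gives
$$\mathbb P(\|T\|>2L/\theta)\le2d_{\rm eff}(\Sigma)e^{-L}=\delta .$$
If $a\theta<3$, the bound $\psi(\theta)\le\theta^2/(2-2a\theta/3)$ implies $1/\theta\le\sqrt{n\sigma^2/(2L)}+a/3$. If $a\theta\ge3$, the same conclusion is immediate. Hence, for every $\delta\in(0,1)$,
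$$\mathbb P\big(\bar X-\mu\in\mathcal K(R_{n,\delta}(\Sigma))\big)\ge1-\delta. \tag{14}$$

*Coverage.* The estimator $\Sigma_n$ averages $m=n/2$ independent positive operators, each with mean $\Sigma$ and trace at most $2B$. Let
$$\xi=\|\Sigma_n-\Sigma\|_{\rm HS}+|\operatorname{tr}(\Sigma_n-\Sigma)| .$$
A second-moment bound gives $\mathbb E\xi\le4B/\sqrt m$, and changing one pair changes $\xi$ by at most $6B/m$. By McDiarmid's inequality, $\Sigma\in\mathcal S_n$ with probability at least $1-\delta/n$. Combine this with (14) at level $\delta(1-1/n)$, noting that $\mathcal K(R)=-\mathcal K(R)$.

*The limit.* McDiarmid's inequality and the Borel–Cantelli lemma give $\xi\to0$ almost surely. So $\|A-\Sigma\|\to0$ and $\operatorname{tr}A\to\operatorname{tr}\Sigma$, uniformly over the nonempty sets $\mathcal S_n$. The function $g_L(x)$ is jointly continuous, and continuous functional calculus is norm-continuous. Thus $\sqrt nR_{n,\delta(1-1/n)}(A)$ converges to $r_\infty g_L(\Sigma/\sigma^2)$, uniformly over $A\in\mathcal S_n$. The Hausdorff distance between $\mathcal K(R)$ and $\mathcal K(R')$ is at most $\|R-R'\|$, which proves convergence.

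The inclusion in the ball follows from $g_L\le1$. If $v$ is a unit eigenvector of $\Sigma$ with eigenvalue $\lambda<\sigma^2$, then every element $E$ of the limit satisfies $|\langle v,Ev\rangle|\le r_\infty g_L(\lambda/\sigma^2)<r_\infty$. So the inclusion is proper. ∎

### B.9 Proof of Theorem A.1

Let $Y_i=(X_{2i-1}-X_{2i})^2/(4b^2)$. Then $0\preceq Y_i\preceq I$ and $\operatorname{tr}Y_i\le\beta:=B/b^2$. Put $\widehat M=\sum_iY_i$, $M=\mathbb E\widehat M=n\Sigma/(4b^2)$ and $G=(I+\widehat M)^{-1}$, so that $\widehat{\mathcal N}=\sum_i\operatorname{tr}[Y_iG]$.

We have $G\succeq(2I+\widehat M-Y_i)^{-1}$, and the right side is independent of $Y_i$. Since inversion is operator convex and order-reversing,
$$\mathbb E\widehat{\mathcal N}\ge\operatorname{tr}[M(2I+M)^{-1}]=\mathcal N_n .$$

As a function of $Y_i$, the statistic $\widehat{\mathcal N}$ is smallest at $Y_i=0$. With $G_i=(I+\widehat M-Y_i)^{-1}$, the decrease is
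$$\Delta_i=\operatorname{tr}(G_i-G)=\operatorname{tr}[G_iY_iG]\in[0,\beta].$$
Since $I+\widehat M\succeq2Y_i$, the operator $F=G^{1/2}Y_iG^{1/2}$ satisfies $F\preceq I/2$. Hence
$$G_i-G=G^{1/2}F(I-F)^{-1}G^{1/2}\preceq2GY_iG,$$
and $\sum_i\Delta_i\le2\operatorname{tr}[G\widehat MG]\le2\widehat{\mathcal N}$.

Maurer's inequality thus applies to $\widehat{\mathcal N}/\beta$, with $\kappa=2$. With probability at least $1-\delta$,
$$\mathbb E\widehat{\mathcal N}-\widehat{\mathcal N}\le2\sqrt{\beta\,\mathbb E\widehat{\mathcal N}\log(1/\delta)} .$$
Solving for $(\mathbb E\widehat{\mathcal N})^{1/2}$ gives the claim. ∎

## C Auxiliary results

The first lemma is a noncommutative form of Delyon's inequality $e^{y-y^2/6}\le1+y+y^2/3$.

**Lemma C.1.** *Let $H,A$ be self-adjoint matrices and let $D\succ0$. With $Y=J_D^{-1}A$ and $Q=J_D^{-2}(A^2)$,*
$$\operatorname{tr}e^{H+Y-Q/6}\le\operatorname{tr}\big[e^H(I+Y+Q/3)\big].$$

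*Proof.* Let $\rho_0=e^H$, $\rho_1=e^{H+Y-Q/6}$, $\Delta=\rho_1-\rho_0$ and $\rho_u=\rho_0+u\Delta$. Put $f(u)=\operatorname{tr}(\rho_u\log\rho_u-\rho_u)$, so that $f'(u)=\operatorname{tr}[\Delta\log\rho_u]$. In (3), use $|z|^2/\Lambda\ge2\operatorname{Re}(z\bar y)-\Lambda|y|^2$ entry by entry. Together with Theorem 4.1, this gives
$$f''(u)\ge2\operatorname{tr}[\Delta Y]-\|Y\|_{\rho_u}^2\ge2\operatorname{tr}[\Delta Y]-\operatorname{tr}[\rho_uQ].$$
Multiply by $1-u$ and integrate over $[0,1]$:
$$f(1)-f(0)-f'(0)\ge\operatorname{tr}[\Delta Y]-\tfrac13\operatorname{tr}[\rho_0Q]-\tfrac16\operatorname{tr}[\rho_1Q].$$
The left side equals $\operatorname{tr}[\rho_1(Y-Q/6)]-\operatorname{tr}\rho_1+\operatorname{tr}\rho_0$. Rearranging proves the lemma. ∎

**Lemma C.2.** *Let the $X_i$ be independent and not necessarily centered. Put $S=\sum_i(X_i-\mathbb EX_i)$ and $\widehat V=\sum_iX_i^2$, and suppose that $V=\mathbb E\widehat V$ is trace-class. Let $D$ be a scale, $L\ge2$ and $t=\sqrt{2L}$. With probability at least $1-2\nu(LJ_D^{-2}V)e^{-L}$,*
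$$\pm J_D^{-1}S\preceq\frac t2\Big[I+J_D^{-2}\big(\tfrac13\widehat V+\tfrac23V\big)\Big].$$

*Proof.* By Appendix D we may assume $d<\infty$. Fix a sign, and let
$$G=\pm tJ_D^{-1}S-LJ_D^{-2}\big(\tfrac13\widehat V+\tfrac23V\big).$$
The desired inequality for this sign is $G\preceq LI$. Theorem 4.2, applied to $\pm X_i$ with $D_i=D/t$, gives $\mathbb E\operatorname{tr}e^G\le d$. The failure probability is therefore at most $de^{-L}$.

Following [11, 14], let $\varphi(u)=e^u-1+\min(-u,1)$. This function is nonnegative, and it is at least $e^L/2$ on $[L,\infty)$. By concavity of $u\mapsto\min(-u,1)$,
$$\mathbb E\operatorname{tr}\varphi(G)\le\mathbb E\operatorname{tr}\min(-G,I)\le\operatorname{tr}\min(LJ_D^{-2}V,I).$$
The failure probability is thus also at most $2e^{-L}\operatorname{tr}\min(LJ_D^{-2}V,I)$. A union bound over the two signs completes the proof. ∎

## D Finite-rank reduction

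It remains to extend (7) and Lemma C.2 to $d=\infty$. In either statement, write $T=J_D^{-1}S$ for the quotient of the centered sum, and $W=J_D^{-2}V$ with $V=\sum_i\mathbb EX_i^2$. Let $P_m$ project onto the first $m$ vectors of an eigenbasis of $D$. Apply the matrix statement to $P_mX_iP_m$, with the restriction of $D$ as scale.

Compression by $P_m$ commutes with $J_D^{-1}$, so the quotient of the compressed sum is $P_mTP_m$. Moreover, $(P_mX_iP_m)^2\preceq P_mX_i^2P_m$. Each variance term of the compressed problem is therefore dominated by the compression of the original term.

In particular, the compressed counterpart $W_m$ of $W$ satisfies $W_m\preceq P_mWP_m$. By the min–max principle, $\operatorname{tr}f(W_m)\le\operatorname{tr}f(W)$ for every nondecreasing $f$ with $f(0)=0$. Hence, for every $m$, the event
$$\{\|P_mTP_m\|\le r\},\qquad\text{respectively}\qquad\Big\{\pm P_mTP_m\preceq\tfrac t2P_m\big[I+J_D^{-2}(\tfrac13\widehat V+\tfrac23V)\big]P_m\Big\},$$
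has at least the probability claimed for the full space. As $m\to\infty$, these events decrease to the corresponding events without $P_m$, which proves both statements. ∎
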